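# A Short Proof of the Schweitzer–Federgruen Theorem on Undiscounted Markov Renewal Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the optimality equations of a Markov renewal program with finitely many states and alternatives and positive expected holding times, under the support condition of Schweitzer and Federgruen. These authors proved that the solution set is connected and is parametrized by $n^*$ constants ranging over a polyhedron of dimension $n^*$. They expressed $n^*$ through the subchains of maximal gain policies, and separated the globally independent constants from the locally independent ones.

We give a short proof of this theorem in the general multichain case, existence of solutions included. We relax the equations to inequalities and take a point at which as few of them as possible are tight. Lowering this point on a closed set of states reveals the chain structure, and the same point lies over the interior of the parameter polyhedron.

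KEY WORDS & PHRASES: *Markov renewal programs, optimality equations, supersolutions, critical classes, degrees of freedom*

## I. INTRODUCTION

Our subject is the following system in the unknowns $g,v\in\mathbb R^N$:

$$(1.1)\qquad g_i=\max_{k\in K(i)}P_i^kg,\qquad i\in\Omega=\{1,\dots,N\},$$

$$(1.2)\qquad v_i=\max_{k\in L(i)}\,[\,q_i^k-H_i^kg+P_i^kv\,],\qquad i\in\Omega,$$

where

$$(1.3)\qquad L(i)=\{k\in K(i)\mid P_i^kg=g_i\}.$$

Each $K(i)$ is a finite non-empty set of alternatives, $q_i^k$ is a real number, $P_i^k=(P_{ij}^k)_j$ is a probability row vector, and $H_i^k=(H_{ij}^k)_j$ is a non-negative row vector with sum $T_i^k>0$. The only further hypothesis is a condition on the supports of the $H_i^k$, property A of section II. It holds automatically for Markov renewal programs, where $H_{ij}^k=P_{ij}^k\tau_{ij}^k$, and in discrete time, where $H_{ij}^k=\delta_{ij}$ (cf. HOWARD [9], BLACKWELL [3], JEWELL [10], DENARDO & FOX [4]).

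The main result of SCHWEITZER & FEDERGRUEN [14] describes all solutions under these hypotheses. The vector $g$ is unique, and the vectors $v$ form a non-empty connected set $V$, which need not be convex. The states that are recurrent under some maximal gain policy fall into $n^*$ classes. Two members of $V$ differ by a constant on each class, and these constants determine the remaining components. The permitted constants form an explicit polyhedron of dimension $n^*$. Those in a specified subset can be prescribed at will, after which the others can still be varied independently over an open region. These are theorems 3.2, 4.2, 5.1 and 5.3 of [14], together with the existence and uniqueness statements of its theorem 3.1. We prove all of them. The supplementary results of [14] (the convexity criterion, value iteration and the triangular decomposition) are not treated. For a recent application see WAN, YU & SUTTON [16].

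The hardest assertion is that the dimension is not smaller than $n^*$. ROMANOVSKY [13] proved it by linear programming for discrete time models with constant gain. The proof in [14] builds a second decision process on the $n^*$ classes, shows by an analysis of its subchains that its gain is negative, and applies a theorem of [12]. Existence is drawn there from [3], [4] and DERMAN [5]. AKIAN & GAUBERT [2] gave an independent proof within their more general theory of convex monotone homogeneous maps. They assume that an eigenvector exists, and their tools include directional derivatives and a decomposition along invariant critical classes.

We start from the polyhedron of *supersolutions* of (1.2), and call an alternative *critical* if its inequality is tight throughout this polyhedron. Averaging gives a supersolution $w^\circ$ at which every other inequality is strict. We then use one operation twice: subtracting a small constant on a closed set of states. Applied to $w^\circ$, it shows that the critical alternatives split into closed irreducible classes. Applied to a minimal $g$, it produces a maximal gain policy having these classes as its subchains. The required interior point is then supplied by $w^\circ$ itself. No second decision process, induction, discounting or duality theorem is needed. We quote only standard facts on a single finite Markov chain, and the fact that a linear function bounded below on a non-empty polyhedron attains its minimum.

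Several ingredients are borrowed. Averaging to obtain strict inequalities is standard for polyhedra and in weak KAM theory (cf. FATHI & SICONOLFI [6], ZAVIDOVIQUE [17]). The closest precedent for our use of it is the deterministic case in SERGEEV, SCHNEIDER & BUTKOVIČ [15, theorem 3.7], where the strict point is obtained from the Kleene star. Lemma 3.2 is a statement of strict complementarity type (cf. GOLDMAN & TUCKER [7], and [1, lemma 35] for a related dichotomy in decision processes). The word "critical" follows [2]. From [14] we keep the notation, lemma 2.1, the map $\Phi$ with the substance of the arguments in section IV and theorem 5.1, and the final shift in the proof of theorem 5.2. These are all proved here.

Section II fixes the notation. Section III contains the two perturbation arguments and identifies the classes. Section IV represents $V$ by a polyhedron, and section V counts its degrees of freedom.

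## II. NOTATIONS AND PRELIMINARIES

Let $S_R$ be the set of stationary randomized policies $f=[f_{ik}]$, and $S_P$ the finite subset of pure ones. We say that $f$ *uses* $k$ in state $i$ if $f_{ik}>0$. Averaging the data of state $i$ with the weights $f_{ik}$ defines vectors $q(f),T(f)$ and matrices $P(f),H(f)$. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq\Omega$, and $\mathbf 1=\mathbf 1_\Omega$.

Given a collection of alternatives, draw an arrow $i\to j$ whenever $P_{ij}^k>0$ for an alternative $k$ of state $i$ in the collection. A state is *reachable* from $i$ if a path of zero or more arrows leads to it from $i$. A set is *closed* if no arrow leaves it. For a closed set $S$, every alternative in the collection satisfies

$$(2.1)\qquad P_i^k\mathbf 1_S-(\mathbf 1_S)_i\ge0 .$$

The *subchains* $C^1,\dots,C^{n(f)}$ of $f$ are the closed irreducible sets of $P(f)$, and $R(f)$ is their union. Let $\pi^m$ be the equilibrium distribution on $C^m$, a row vector that is positive exactly on $C^m$. Let $\phi^m$ be the column vector of absorption probabilities in $C^m$, and $\Pi(f)$ the Cesàro limit of the powers of $P(f)$. We recall the following facts, omitting the argument $f$ (cf. [3], [11, appendix A]). A vector $x$ with $x=Px$ on a subchain is constant there. The matrix $Z=(I-P+\Pi)^{-1}$ exists, and

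$$(2.2)\qquad \Pi=\sum_m\phi^m\pi^m=P\Pi=\Pi P=\Pi Z,\qquad (I-P)Z=Z(I-P)=I-\Pi .$$

Moreover,

$$(2.3)\qquad Zc=\sum_{n\ge0}P^nc\qquad\text{if } c=0\text{ on }R(f).$$

Indeed, the series converges because transient states have finite expected numbers of visits. Since $\Pi c=0$, multiplying it by $I-P+\Pi$ gives $c$.

The *gain rate vector* of $f$ and the *maximal gain rate* are

$$g(f)=\sum_m\phi^m\,\frac{\pi^mq(f)}{\pi^mT(f)},\qquad g_i^*=\sup_{f\in S_R}g(f)_i .$$

Put

$$S_{RMG}=\{f\in S_R\mid g(f)=g^*\},\qquad S_{PMG}=S_{RMG}\cap S_P,\qquad R^*=\bigcup_{f\in S_{RMG}}R(f).$$

That these sets are non-empty is proved in section III. As in [14], the following is assumed throughout.

**A:** *If a pure policy uses $k$ in a state $i$ of one of its subchains $C$, then $H_{ij}^k=0$ for $j\notin C$.*

**LEMMA 2.1.** (Cf. [14, lemma 2.2].) *Let $f\in S_R$ use $k$ in a state $i$ of one of its subchains $C$.*

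(a) *Some pure policy $h$ uses only alternatives used by $f$, and has $i\in R(h)\subseteq R(f)$.*

(b) *$H_{ij}^k=0$ for $j\notin C$.*

PROOF. Let $J$ consist of one state from each subchain of $f$, with $i\in J$. Under $f$, the set $J$ is reachable from every state. Outside $J$, let $h$ use an alternative of $f$ that begins a shortest path to $J$. In $J$, let it use any alternative of $f$, taking $k$ in state $i$. Then every subchain of $h$ meets $J$. The subchains of $f$ are closed under $h$, so $R(h)\subseteq R(f)$, and $C$ contains a subchain of $h$. That subchain contains $i$, because $C\cap J=\{i\}$. This proves (a), and property A for $h$ gives (b). □

**EXAMPLE 1.** Take $N=3$, $H_{ij}^k=\delta_{ij}$ and the following deterministic transitions.

| $i$ | $k$ | next state | $q_i^k$ |
|---|---|---|---|
| 1 | 1 | 1 | 0 |
| 2 | 1 | 2 | 0 |
| 2 | 2 | 1 | −1 |
| 3 | 1 | 1 | 0 |
| 3 | 2 | 2 | 0 |

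Here $g^*=0$ and $V=\{v\mid v_2\ge v_1-1,\ v_3=\max(v_1,v_2)\}$. This set contains $(1,0,1)$ and $(0,1,1)$ but not their midpoint.

## III. CRITICAL CLASSES AND MAXIMAL GAIN POLICIES

For any $g\in\mathbb R^N$, let $L_g(i)$ be the possibly empty set (1.3), and put

$$b_g(w)_i^k=q_i^k-H_i^kg+P_i^kw-w_i,\qquad b_g(w,f)=q(f)-H(f)g+P(f)w-w .$$

The *supersolutions* for $g$ form the polyhedron

$$W_g=\{w\in\mathbb R^N\mid b_g(w)_i^k\le0\ \text{ for all } i\in\Omega,\ k\in L_g(i)\}.$$

Call $g$ *admissible* if $W_g\neq\emptyset$ and $P_i^kg\le g_i$ for all $i$ and $k\in K(i)$. We drop the subscript $g$ when $g$ is fixed, and call the members of the sets $L(i)$ the *$L$-alternatives*.

The first lemma is the usual verification argument (cf. [4]), written as an identity.

**LEMMA 3.1.** *(Comparison of gains.) Let $g$ be admissible and $f\in S_R$.*

(a) *For every $u\in\mathbb R^N$,*

$$(3.1)\qquad g(f)-g=[\Pi(f)g-g]+\sum_m\phi^m\,\frac{\pi^mb(u,f)}{\pi^mT(f)} .$$

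(b) *We have $g(f)\le g$. For any given $w\in W$, equality holds if and only if $f$ uses only $L$-alternatives and $b(w,f)=0$ on $R(f)$.*

PROOF.

(a) The numbers $g_i-P_i^kg$ are non-negative, and $\pi^m(g-P(f)g)=0$. Hence $f$ uses only $L$-alternatives on $C^m$, and $g$ has a constant value $c_m$ there. By lemma 2.1(b), $H(f)g=c_mT(f)$ on $C^m$, so

$$\pi^mb(u,f)=\pi^mq(f)-c_m\,\pi^mT(f).$$

Divide by $\pi^mT(f)$, multiply by $\phi^m$ and sum, noting that $\sum_mc_m\phi^m=\Pi(f)g$.

(b) Take $u=w$. The bracket in (3.1) is non-positive, since $P(f)g\le g$. It vanishes exactly when $P(f)g=g$, that is, when $f$ uses only $L$-alternatives. On $R(f)$ the policy uses only $L$-alternatives in any case, so $b(w,f)\le0$ there. The sum in (3.1) is therefore non-positive, and vanishes exactly when $b(w,f)=0$ on $R(f)$. □

For admissible $g$, call $k\in L(i)$ *critical* if $b(w)_i^k=0$ for all $w\in W$. A state is *critical* if it has a critical alternative.

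**LEMMA 3.2.** *(Critical classes.) Let $g$ be admissible.*

(a) *There is a $w^\circ\in W$ with $b(w^\circ)_i^k<0$ for every non-critical $L$-alternative.*

(b) *The critical states are partitioned into classes, each closed and irreducible under the critical alternatives.*

(c) *If $k$ is critical in state $i$, then $H_i^k$ vanishes outside the class of $i$.*

PROOF.

(a) For each non-critical $L$-alternative choose a point of $W$ at which its inequality is strict, and average these points. If there is no such alternative, take any point of $W$.

(b) Draw the arrows of the critical alternatives. Let $S$ be a closed set for them, and consider

$$b(w^\circ-\varepsilon\mathbf 1_S)_i^k=b(w^\circ)_i^k-\varepsilon\,[P_i^k\mathbf 1_S-(\mathbf 1_S)_i].$$

For small $\varepsilon>0$ this is non-positive for all $L$-alternatives: by (2.1) for the critical ones, and by (a) for the others. Thus $w^\circ-\varepsilon\mathbf 1_S\in W$. By the definition of criticality, the bracket must then vanish for every critical alternative. So no arrow enters $S$ from outside.

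Given an arrow $i\to j$, apply this to the set $S$ of states reachable from $j$. It follows that $i$ is reachable from $j$. Hence every arrow lies on a cycle, which proves (b).

(c) By (b), each class is a subchain of any policy that uses precisely the critical alternatives in the critical states. Apply lemma 2.1(b). □

An admissible $g$ that is too large may have no critical states at all. We therefore minimize $g$, as in the linear programs of [4] and HORDIJK & KALLENBERG [8].

**THEOREM 3.3.** *(Characterization of $R^*$ and $n^*$.)*

(a) *The vector $g^*$ is admissible and satisfies (1.1). Its critical classes $R^{*1},\dots,R^{*n^*}$ are the subchains of a policy $f^*\in S_{RMG}$, and $g^*$ is constant on each of them.*

(b) *Every subchain of every $f\in S_{RMG}$ lies in one of these classes. Hence $R^*=R(f^*)$ and*

$$n^*=\min\{n(f)\mid f\in S_{RMG},\ R(f)=R^*\}.$$

*The classes are the subchains of each policy attaining this minimum. They are also the subchains of any $f\in S_{RMG}$ such that every subchain of a maximal gain policy lies in a subchain of $f$.*

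(c) *Every state of $R^*$ is recurrent under some $h\in S_{PMG}$.*

(d) *Every solution $(g,v)$ of (1.1) and (1.2) has $g=g^*$.*

PROOF.

(a) Consider the polyhedron of pairs $(g,w)$ with

$$P_i^kg\le g_i,\qquad b_g(w)_i^k\le0\qquad\text{for all }i\in\Omega,\ k\in K(i).$$

It contains $(c\mathbf 1,0)$ for large $c$. Its first components are exactly the admissible vectors, since for admissible $g$ and $w\in W_g$ it contains $(g,w+Mg)$ for large $M$. By lemma 3.1(b), $\sum_ig_i$ is bounded below on it. So we may fix an admissible $g$ with minimal sum, and take $w^\circ$ from lemma 3.2.

Let $S$ be the set of states from which no critical state is reachable by $L$-alternatives. We claim that $S$ is empty. Put $g'=g-\varepsilon\mathbf 1_S$ with $\varepsilon>0$ small. As $S$ is closed under the $L$-alternatives, (2.1) gives $P_i^kg'\le g_i'$ for $k\in L_g(i)$. For the other $k$ this inequality remains strict, so $L_{g'}(i)\subseteq L_g(i)$. For non-critical $k\in L_g(i)$ we still have $b_{g'}(w^\circ)_i^k<0$. For critical $k$ we still have $b_{g'}(w^\circ)_i^k=0$, because $H_i^k\mathbf 1_S=0$ by lemma 3.2(c). Thus $g'$ is admissible, and minimality forces $S=\emptyset$.

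In particular no $L(i)$ is empty, so $g$ satisfies (1.1). Let $f^*$ use precisely the critical alternatives in each critical state, and precisely the $L$-alternatives in each other state. The critical classes are subchains of $f^*$. There are no others, because under $f^*$ a critical state is reachable from every state. Lemma 3.1(b) gives $g(f^*)=g\ge g(f)$ for all $f$, so $g=g^*$ and $f^*\in S_{RMG}$. Constancy on subchains was shown in the proof of lemma 3.1(a).

(b) By lemma 3.1(b) with $w=w^\circ$, a maximal gain policy uses only critical alternatives in its recurrent states. So each of its subchains lies in one class, and $R^*=R(f^*)$. If $R(f)=R^*$, the subchains of $f$ therefore refine the partition into classes. Hence $n(f)\ge n^*$, with equality only when the two partitions coincide. They also coincide if each class lies in a subchain of $f$, which gives the last assertion.

(c) Apply lemma 2.1(a) to $f^*$. The resulting $h$ uses only $L$-alternatives, and only critical ones on $R(h)\subseteq R^*$. By lemma 3.1(b), $h\in S_{PMG}$.

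(d) Such a $g$ is admissible, with $v\in W_g$. By lemma 3.1(b), $g(f)\le g$ for all $f$, with equality for a pure policy attaining the maxima in (1.2). □

From now on $g=g^*$, and $L$, $b$, $W$, $w^\circ$ refer to this vector.

## IV. PROPERTIES OF V

Let $(Qv)_i$ denote the right-hand side of (1.2). The map $Q$ is monotone, and

$$V=\{v\mid Qv=v\}\subseteq W=\{w\mid Qw\le w\}.$$

For $f\in S_{PMG}$ put $r(f)=q(f)-H(f)g^*$ and, following [14, (4.1)],

$$(4.1)\qquad \Phi_f(u)=Z(f)r(f)+\Pi(f)u=u+Z(f)b(u,f),\qquad \Phi(u)=\max_{f\in S_{PMG}}\Phi_f(u).$$

The two expressions for $\Phi_f$ agree by (2.2), and the maximum is componentwise. The matrix $\Pi(f)$ is non-negative and its columns vanish outside $R^*$. So $\Phi(u)$ depends only on the restriction of $u$ to $R^*$, and does so monotonically.

By lemma 3.1(b), $\Pi(f)b(w^\circ,f)=0$. Hence $\Pi(f)b(u,f)=\Pi(f)r(f)=0$ for every $u$, and (2.2) yields

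$$(4.2)\qquad \Phi_f(u)=r(f)+P(f)\Phi_f(u),\qquad \Pi(f)\Phi_f(u)=\Pi(f)u .$$

Finally, by (2.3),

$$(4.3)\qquad \Phi_f(u)=u+\sum_{n\ge0}P(f)^nb(u,f)\qquad\text{if }b(u,f)=0\text{ on }R(f).$$

**LEMMA 4.1.** *Let $u\in\mathbb R^N$.*

(a) *$\Phi(u)\le Q\Phi(u)$.*

(b) *If $Qu\le u$, then $\Phi(u)\le u$.*

(c) *If $u\le Qu$, then $Qu\le\Phi(u)$.*

PROOF.

(a) Each $f\in S_{PMG}$ uses only $L$-alternatives, so (4.2) gives $\Phi_f(u)\le Q\Phi_f(u)\le Q\Phi(u)$.

(b) For $f\in S_{PMG}$ we have $b(u,f)\le0$, with equality on $R(f)$, by lemma 3.1(b). Apply (4.3).

(c) Let the pure policy $h$ attain the maxima in $Qu$. Then $\Pi(h)g^*=g^*$ and $b(u,h)=Qu-u\ge0$. Since $g(h)\le g^*$, identity (3.1) forces $g(h)=g^*$ and $b(u,h)=0$ on $R(h)$. By (4.3), $\Phi(u)\ge\Phi_h(u)\ge u+b(u,h)=Qu$. □

Define the convex polyhedron

$$V^R=\{u\in\mathbb R^{R^*}\mid u_i\ge\Phi_f(u)_i\ \text{ for all }i\in R^*,\ f\in S_{PMG}\}.$$

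**THEOREM 4.2.** *(Representation of $V$.)*

(a) *If $\Phi(u)\le u$ on $R^*$, then $\Phi(u)\in V$ and $\Phi(u)=u$ on $R^*$. This applies in particular to every $u\in W$, so $V$ is non-empty.*

(b) *$V=\{v\mid\Phi(v)=v\}$.*

(c) *Restriction to $R^*$ is a homeomorphism of $V$ onto $V^R$, with piecewise linear inverse $\Phi$. The set $V$ is closed, unbounded and connected.*

PROOF.

(a) Put $z=\Phi(u)$. Lemma 4.1(a), lemma 4.1(c) and the inequality $z\le u$ on $R^*$ give, in this order,

$$z\le Qz\le\Phi(z)\le\Phi(u)=z .$$

So $z\in V$. For $f\in S_{PMG}$, the vector $u-\Phi_f(u)$ is non-negative on $R(f)$ and is annihilated by $\Pi(f)$, so it vanishes on $R(f)$. These sets cover $R^*$ by theorem 3.3(c), whence $z=u$ on $R^*$. Members of $W$ satisfy the hypothesis by lemma 4.1(b).

(b) If $v\in V$, lemma 4.1 gives $v=Qv\le\Phi(v)\le v$. The converse follows from (a).

(c) The first assertion combines (a) and (b). Since $V^R$ is convex, $V$ is connected. It is closed because $Q$ is continuous, and unbounded because $Q(v+c\mathbf 1)=Qv+c\mathbf 1$. □

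**REMARK 1.** A solution has a tight alternative in every state, so $w^\circ\notin V$ whenever $R^*\ne\Omega$. This is why section III works in $W$. Nothing is lost by doing so, since $W$ and $V$ have the same set of restrictions to $R^*$.

## V. THE $n^*$ DEGREES OF FREEDOM IN V

Fix $v\in V$. For $f\in S_{PMG}$ and $y\in\mathbb R^{n^*}$ put

$$p_{i\beta}(f)=\sum_{j\in R^{*\beta}}\Pi(f)_{ij},\qquad \psi_i(f,y)=[Z(f)b(v,f)]_i+\sum_{\beta=1}^{n^*}p_{i\beta}(f)\,y_\beta .$$

The $p_{i\beta}(f)$ are non-negative and sum to one over $\beta$. By (4.1),

$$(5.1)\qquad \Phi_f(v+x)-v=Z(f)b(v,f)+\Pi(f)x ,$$

and this vector equals $\psi(f,y)$ when $x=y_\alpha$ on each class $R^{*\alpha}$.

**THEOREM 5.1.** *(Parametrization of $V$.) Any two members of $W$, and hence of $V$, differ by a constant on each class $R^{*\alpha}$. For $x\in\mathbb R^N$, the conditions below are equivalent:*

(a) *$v+x\in V$;*

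(b) *$x_i=\max_{k\in L(i)}[b(v)_i^k+P_i^kx]$ for all $i$;*

(c) *$x=\max_{f\in S_{PMG}}[Z(f)b(v,f)+\Pi(f)x]$;*

(d) *for some $y\in\mathbb R^{n^*}$,*

$$(5.2)\qquad x_i=y_\alpha\quad(i\in R^{*\alpha},\ 1\le\alpha\le n^*),\qquad x_i=\max_{f\in S_{PMG}}\psi_i(f,y)\quad(i\notin R^*),$$

$$(5.3)\qquad y_\alpha\ge\psi_i(f,y)\qquad(1\le\alpha\le n^*,\ i\in R^{*\alpha},\ f\in S_{PMG}).$$

PROOF. For $w,w'\in W$, both $b(w,f^*)$ and $b(w',f^*)$ vanish on $R^*$. Thus $w-w'=P(f^*)(w-w')$ on $R^*$, and $w-w'$ is constant on each subchain of $f^*$.

Condition (b) restates $Q(v+x)=v+x$. By (5.1), condition (c) restates $\Phi(v+x)=v+x$. So (a), (b) and (c) are equivalent by theorem 4.2(b). If they hold, $x$ is constant on each class, and (c) gives (d). Conversely, (d) implies $\Phi(v+x)\le v+x$ on $R^*$. By theorem 4.2(a), $\Phi(v+x)$ belongs to $V$ and equals $v+x$ on $R^*$. It equals $v+x$ elsewhere by (5.2). □

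Thus $V$ is parametrized one-to-one by the polyhedron $Y(v)$ of solutions of (5.3). As in [14], put

$$\tilde K(\alpha)=\{(i,f)\mid i\in R^{*\alpha},\ f\in S_{PMG},\ p_{i\alpha}(f)<1\},$$

$$E=\{\alpha\mid\tilde K(\alpha)=\emptyset\},\qquad F=\{\alpha\mid\tilde K(\alpha)\ne\emptyset\}.$$

An inequality in (5.3) with $p_{i\alpha}(f)=1$ does not depend on $y$, and it holds because $0\in Y(v)$. Only the inequalities with $\alpha\in F$ and $(i,f)\in\tilde K(\alpha)$ are therefore needed to describe $Y(v)$.

**THEOREM 5.2.** *(Global and local independence.)*

(a) *Every choice of $(y_\alpha)_{\alpha\in E}$ can be completed to a vector $y$ with*

$$(5.4)\qquad y_\alpha>\psi_i(f,y)\qquad\text{for all }\alpha\in F,\ (i,f)\in\tilde K(\alpha).$$

*Such a $y$ is an interior point of $Y(v)$. In particular, $Y(v)$ and $V^R$ have dimension $n^*$.*

(b) *For $\alpha\in F$, the coordinate $y_\alpha$ is bounded below on $Y(v)$ once the other coordinates are fixed.*

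PROOF.

(a) Let $y_\alpha^\circ$ be the constant value of $w^\circ-v$ on $R^{*\alpha}$. For $(i,f)\in\tilde K(\alpha)$, lemma 3.1(b), (5.1) and (4.3) give

$$\psi_i(f,y^\circ)-y_\alpha^\circ=\Phi_f(w^\circ)_i-w_i^\circ=\sum_{n\ge0}\sum_{j\in\Omega}[P(f)^n]_{ij}\,b(w^\circ,f)_j .$$

No term is positive. Since $p_{i\alpha}(f)<1$, some path under $f$ leads from $i$ out of $R^{*\alpha}$. The alternative by which it leaves is not critical, by lemma 3.2(b). Its inequality is therefore strict at $w^\circ$, and some term is negative. So $y^\circ$ satisfies (5.4).

The inequalities (5.4) survive the addition of one constant to all coordinates. They also survive any decrease of the coordinates in $E$, which occur only on the right, with non-negative coefficients. Add a sufficiently large constant to $y^\circ$, and then lower the coordinates in $E$ to their prescribed values.

The finitely many strict inequalities (5.4) define an open subset of $Y(v)$, so $Y(v)$ has dimension $n^*$. By theorems 4.2(c) and 5.1, $V^R$ is the image of $Y(v)$ under an injective affine map.

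(b) For $(i,f)\in\tilde K(\alpha)$, inequality (5.3) reads

$$(1-p_{i\alpha}(f))\,y_\alpha\ge[Z(f)b(v,f)]_i+\sum_{\beta\ne\alpha}p_{i\beta}(f)\,y_\beta ,$$

and the coefficient on the left is positive. □

Hence $V$ has exactly $n^*$ degrees of freedom. The $|E|$ constants indexed by $E$ are globally independent, and the $|F|$ others only locally.

**REMARK 2.** In example 1 one may take $w^\circ=(0,0,1)$, at which only the two self-loops are tight. The classes are $\{1\}$ and $\{2\}$, with $E=\{1\}$, $F=\{2\}$ and $Y(0)=\{y\mid y_2\ge y_1-1\}$. The proof produces the interior point $y^\circ=(0,0)$.

## REFERENCES

[1] AJDARÓW, M., *Polynomial VASS MDPs*, arXiv:2611.04082 (2026).

[2] AKIAN, M. & S. GAUBERT, *Spectral theorem for convex monotone homogeneous maps, and ergodic control*, Nonlinear Anal. 52 (2003), 637-679; arXiv:math/0110108.

[3] BLACKWELL, D., *Discrete dynamic programming*, Ann. Math. Statist. 33 (1962), 719-726.

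[4] DENARDO, E. & B. FOX, *Multichain Markov renewal programs*, SIAM J. Appl. Math. 16 (1968), 468-487.

[5] DERMAN, C., *Finite State Markovian Decision Processes*, Academic Press, New York (1970).

[6] FATHI, A. & A. SICONOLFI, *Existence of $C^1$ critical subsolutions of the Hamilton-Jacobi equation*, Invent. Math. 155 (2004), 363-388.

[7] GOLDMAN, A. & A. TUCKER, *Theory of linear programming*, in: *Linear Inequalities and Related Systems*, Princeton University Press (1956), 53-97.

[8] HORDIJK, A. & L. KALLENBERG, *Linear programming and Markov decision chains*, Management Sci. 25 (1979), 352-362.

[9] HOWARD, R., *Dynamic Programming and Markov Processes*, Wiley, New York (1960).

[10] JEWELL, W., *Markov renewal programming*, Oper. Res. 11 (1963), 938-971.

[11] PUTERMAN, M., *Markov Decision Processes*, Wiley, New York (1994).

[12] ROMANOVSKII, I.V., *The turnpike theorem for semi-Markov decision processes*, Proc. Steklov Inst. Math. 111 (1970); English translation, Amer. Math. Soc., Providence (1972), 249-267.

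[13] ROMANOVSKY, I., *On the solvability of Bellman's functional equation for a Markovian decision process*, J. Math. Anal. Appl. 42 (1973), 485-498.

[14] SCHWEITZER, P.J. & A. FEDERGRUEN, *The functional equations of undiscounted Markov renewal programming*, Report BW 71/77, Mathematisch Centrum, Amsterdam (1977); Math. Oper. Res. 3 (1978), 308-321. Statement numbers refer to the report.

[15] SERGEEV, S., H. SCHNEIDER & P. BUTKOVIČ, *On visualization scaling, subeigenvectors and Kleene stars in max algebra*, Linear Algebra Appl. 431 (2009), 2395-2406; arXiv:0808.1992.

[16] WAN, Y., H. YU & R.S. SUTTON, *On convergence of average-reward Q-learning in weakly communicating Markov decision processes*, arXiv:2408.16262 (2024).

[17] ZAVIDOVIQUE, M., *Strict sub-solutions and Mañé potential in discrete weak KAM theory*, Comment. Math. Helv. 87 (2012), 1-39.
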